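# The Optimal Number of Bags for Bag-to-Instance Generalization in Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a regressor is fitted to the average labels of bags and then used on single instances. Singh et al. (2024) proved that, given enough random bags of size $k$, the instance-level squared loss is at most $16k$ times the empirical bag-level loss. Their bound holds for all regressors of loss at least $\nu$ in a class of pseudo-dimension $p$, and it uses more than $pk^2/\nu$ bags.

We replace $16k$ by $\Lambda k$ for any $\Lambda>1$ and show that the number of bags needed for confidence $1-\delta$ is
$$\Theta\left(p+\frac{p\log(1/\nu)+\log(1/\delta)}{(1-1/\Lambda)^2\,\log(1+\min\{\Lambda,k\nu\})}\right).$$
The upper and lower bounds match up to absolute constants in all five parameters, once $\nu$ and $\delta$ are below an absolute constant. For large bags we also find the exact leading constant, which is $2/(\log\Lambda-1+1/\Lambda)$.

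## 1 Introduction

In learning from label proportions the learner sees feature-vectors grouped into *bags*, together with one average label per bag. Such data arises when individual labels are private or costly, as in conversion reporting for online advertising. The usual training objective compares the average prediction on each bag with the bag-label. Since the model will be used on individual instances, one needs to know when a small bag-level loss certifies a small instance-level loss.

Singh, Sharma, Havaldar, Saket and Raghuveer (2024) gave such a certificate for regression, and used it to justify their ${\sf BagCSI}$ objective for LLP with covariate-shifted source data. Their main theorem bounds the instance-level loss by $16k$ times the bag-level loss, using
$$O\left(\Big(p\log\frac k\nu+p\log\log\frac1\delta+\log\frac1\delta\Big)\max\Big\{\frac1{k\nu^2},\frac{k^2}{\nu}\Big\}\right)\tag{1}$$
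bags. They also showed that the blowup must be at least linear in $k$. This leaves open both the best blowup and the number of bags that a given blowup requires.

We answer both questions. Any blowup above $k$ is achievable, and we determine its cost in bags. Larger bags turn out to make the certificate cheaper. At blowup $16k$, once $k\ge1/\nu$, only $O(p\log(1/\nu)+\log(1/\delta))$ bags are needed. Section 3.1 states the results and Sections 4–7 prove them.

## 2 Previous Related Work

*Learning from Label Proportions.* Yu et al. (2014) bounded the generalization error of predicted proportions. Instance-level guarantees through debiasing were given by Busa-Fekete et al. (2023) and Chen et al. (2023). Li et al. (2024) analysed the bag-level square loss for binary classes, with an additive term $\tilde O(k^2(p+\log(1/\delta))/m)$ for $m$ bags. Busa-Fekete et al. (2025) centered and clipped this loss, and we use both devices in our analysis. For a finite class $\mathcal F$ containing the Bayes predictor, they obtain excess risk $\beta$ from $O(\beta^{-1}\log(k/\beta)\log(|\mathcal F|/\delta))$ bags. Applebaum et al. (2025) treat general losses, and Chen et al. (2026) treat general hidden correspondences between inputs and labels.

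These later works bound the additive excess risk of particular learning rules. Our subject is a multiplicative inequality for the unmodified bag loss, valid for all regressors at once and without realizability. To our knowledge, (1) is the best previous bound for it over real-valued classes.

*Relative deviations.* For $k=1$ and bounded $\Lambda$, our rate is the classical one for relative approximations (Li, Long and Srinivasan, 2001; see also Komlós et al., 1992). Bounding a quadratic empirical process from below by discarding its upper tail is the idea of the small-ball method (Koltchinskii and Mendelson, 2015).

*Planted models.* Our lower bound plants a bad regressor and shows that the planted sample is close to an ordinary one. Reeves et al. (2019) make a comparison of this kind for sparse regression. We use moments of order $1+s$ as in channel resolvability (Hayashi, 2006), the convexity lemma of Latała and Oleszkiewicz (2000), and a version of the sequential coupling of Marton (1996).

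## 3 Preliminaries

Let $\mathcal D_T$ be a distribution on $\mathbb R^d\times[0,1]$. Let $\mathcal F$ be a class of functions $\mathbb R^d\to[0,1]$ with ${\sf Pdim}(\mathcal F)\le p$, where $p\ge1$, satisfying the usual measurability conditions. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Standard tools are stated in Appendix A.

*Training bags.* The sample $\mathcal B$ consists of $m$ independent bags, each made of $k$ iid examples from $\mathcal D_T$. For a function $g$ of an example, let $S_j(g)$ be its sum over bag $j$, and let $\tilde S_j(g)=S_j(g)-k\mathbb Eg$. We write $\operatorname{avg}$ for the average over $j\in[m]$, and drop the index $j$ for a generic bag.

*Instance and bag-level losses.* With the residual $z_h=h(\mathbf x)-y$, the two losses are
$$\varepsilon(h)=\mathbb Ez_h^2,\qquad \bar\varepsilon(\mathcal B,h)=k^{-2}\operatorname{avg}S_j(z_h)^2 .$$

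*The bag-to-instance bound.* Let $\mathcal F_\nu=\{h\in\mathcal F:\varepsilon(h)\ge\nu\}$. We study the event
$$\varepsilon(h)\le\Lambda k\,\bar\varepsilon(\mathcal B,h)\quad\text{for all }h\in\mathcal F_\nu.\tag{2}$$
Thus $h\in\mathcal F_\nu$ *violates* (2) if $\operatorname{avg}S_j(z_h)^2<k\varepsilon(h)/\Lambda$.

Let $m^*=m^*(p,k,\nu,\delta,\Lambda)$ be the least positive integer such that (2) has probability at least $1-\delta$ for all $m\ge m^*$, all $\mathcal D_T$ and all $\mathcal F$ as above. Throughout,
$$H=p\log\frac1\nu+\log\frac1\delta,\qquad \eta=1-\frac1\Lambda .$$

### 3.1 Our Contributions

Our first result says that regressors close in $L_1(\mathcal D_T)$ have close centered bag sums on average. It lets us use covers whose radius does not shrink with $k$.

**Lemma 3.1.** *Let $\xi,\delta\in(0,1/2]$, fix $\mathcal N\subseteq\mathcal F$ with $|\mathcal N|\le(30/\xi)^p$, and put $r=(p\log(30/\xi)+\log(1/\delta))/m$. With probability at least $1-\delta$, all $g\in\mathcal N$ and $h\in\mathcal F$ with $\|h-g\|_1\le\xi$ satisfy*
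$$\operatorname{avg}|\tilde S_j(h-g)|\le C\Big(\min\{k\xi,\sqrt{k\xi}\}\sqrt{1+r}+r\Big).$$

The main theorem gives the whole trade-off between the blowup and the number of bags.

**Theorem 3.2.** *For all $p,k\in\mathbb Z^+$, $\Lambda>1$ and $\nu,\delta\in(0,1/2]$,*
$$m^*\le C\left(p+\frac{H}{\eta^2\log(1+\min\{\Lambda,k\nu\})}\right).$$
*There is an absolute constant $c_0>0$ such that, for $\nu,\delta\le c_0$, the reverse inequality holds with $c$ in place of $C$.*

At $\Lambda=16$ this gives $m^*=\Theta(H\max\{1,1/(k\nu)\})$. Compared with (1), it saves a factor $k^2/\nu$ when $k\nu\ge1$ and a factor $\max\{k^3,1/\nu\}$ when $k\nu\le1$. It also removes the $\log k$ and $\log\log(1/\delta)$ terms. Letting $\Lambda\downarrow1$ in the lower bound shows that blowup exactly $k$ is unattainable.

For large bags we can identify the constant.

**Theorem 3.3.** *Fix $\Lambda>1$ and let $I(\Lambda)=\frac12(\log\Lambda-1+1/\Lambda)$. As $\nu\to0$ and $k\nu\to\infty$, uniformly in $p\ge1$ and $\delta\in(0,1/2]$,*
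$$m^*=(1+o(1))\,\frac{H}{I(\Lambda)}.$$

For example, blowup $16k$ takes about $1.09H$ bags in this regime.

Singh et al. derive ${\sf BagCSI}$ from a bound whose target and source weights satisfy $w_1+w_2\ge16k$. That derivation uses their theorem only through (2). It therefore holds with $w_1+w_2\ge\Lambda k$ and the number of bags in Theorem 3.2.

## 4 Proof of Lemma 3.1

Let $D=mr$. For fixed $g$, the functions $h-g$ with $\|h-g\|_1\le\xi$ take values in $[-1,1]$, have second moment at most $\xi$, and form a class of pseudo-dimension at most $p$. The same holds for their positive parts and for their negative parts.

Suppose $k\xi\ge1$. For every $g\in\mathcal N$ and $U\subseteq[m]$, apply Fact A.2 with $t=D+m$ to the examples in the bags indexed by $U$. The total failure probability is at most $|\mathcal N|2^me^{-D-m}\le\delta$. Otherwise, for all $g,h,U$,
$$\Big|\sum_{j\in U}\tilde S_j(h-g)\Big|\le Cm\big(\sqrt{k\xi(1+r)}+1+r\big).$$
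Take $U$ to be the set of positive terms, and then its complement. This proves the claim, since $1\le\sqrt{k\xi}$.

Suppose $k\xi<1$. Apply Fact A.2 with $t=D+1$ to the positive and negative parts on all $mk$ examples. With probability at least $1-\delta$, all pairs $g,h$ satisfy $\sum_jS_j(|h-g|)\le C(mk\xi+D)$. Now use $|\tilde S_j(h-g)|\le S_j(|h-g|)+k\xi$. ∎

## 5 Proof of Theorem 3.2: Upper Bound

Put $L=\min\{\Lambda,k\nu\}$. For bounded $L$ we separate the mean of the residual and chain a truncated square of the centered bag sums. For large $L$ the bag sums are nearly Gaussian, and we apply a Chernoff bound on a single cover.

**Analysis for bounded $L$.**

**Proposition 5.1.** *If $m\ge CH/(\eta^2\min\{1,k\nu\})$, then (2) has probability at least $1-\delta$.*

*Proof.* By rescaling $\eta$, it suffices to assume $\eta\le1/2$ and $m\ge2H/(\eta^2\min\{1,k\nu\})$, and to prove $\operatorname{avg}S_j(z_h)^2\ge(1-C\eta)k\varepsilon(h)$ on $\mathcal F_\nu$.

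Cover $\mathcal F_\nu$ by the shells $\{h:v\le\varepsilon(h)\le2v\}$ with $v=2^i\nu\le1$. There are at most $1/\nu$ shells. Fix one, and put $u=kv$ and $M=\sqrt{1+u}$. Then
$$H/m\le\eta^2u/M^2.\tag{3}$$
We show that, outside three events of probability at most $e^{-2H}\le\nu\delta/4$ each, every $h$ in the shell satisfies
$$|\operatorname{avg}\tilde S_j(z_h)|\le C\eta\sqrt u,\qquad \operatorname{avg}\tilde S_j(z_h)^2\ge k\operatorname{Var}(z_h)-C\eta u.\tag{4}$$
This is enough. Indeed, let $\alpha=k\mathbb Ez_h$ and $V=k\operatorname{Var}(z_h)+\alpha^2$, so that $V\ge k\varepsilon(h)\ge u$. Expanding $S_j=\tilde S_j+\alpha$ gives
$$\operatorname{avg}S_j(z_h)^2\ge V-C\eta u-C\eta|\alpha|\sqrt u\ge(1-C\eta)V.$$

Fact A.2 bounds the first quantity in (4) by $C(\sqrt{uH/m}+H/m)$. By (3), this is at most $C\eta\sqrt u$.

For the second, let $T=M\eta^{-1/4}$ and define the function $F_h=\min\{\tilde S(z_h)^2,T^2\}$ of a bag. By Fact A.3,
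$$\mathbb EF_h\ge k\operatorname{Var}(z_h)-T^{-4}\,\mathbb E\tilde S(z_h)^6\ge k\operatorname{Var}(z_h)-C\eta u.\tag{5}$$
Let $J=\lceil2\log_2(1/\eta)\rceil$. For $0\le\ell\le J$, Fact A.1 gives an $L_1$-cover of the shell by its own members, with radius $4^{-\ell}\nu$ and log-cardinality at most $C(\ell+1)H$. Let $h_\ell$ be a member nearest to $h$. Then $\mathbb E(h_\ell-h_{\ell-1})^2\le5\cdot4^{-\ell}v$. Cauchy–Schwarz and Fact A.3 give
$$\|F_{h_\ell}-F_{h_{\ell-1}}\|_2\le\|\tilde S(z_{h_\ell})+\tilde S(z_{h_{\ell-1}})\|_4\,\|\tilde S(h_\ell-h_{\ell-1})\|_4\le C2^{-\ell/2}M\sqrt u .$$
The final bound also holds for $\ell=0$ if we set $F_{h_{-1}}=0$.

All increments are bounded by $T^2$. Apply Bernstein's inequality to every possible increment at level $\ell$, with failure probability $e^{-C(\ell+1)H}$ for a large $C$. A union bound and (3) give, for all $h$ in the shell,
$$\begin{aligned}|\operatorname{avg}F_{h_J}-\mathbb EF_{h_J}|&\le C\sum_{\ell=0}^J\left(2^{-\ell/2}M\sqrt{\frac{u(\ell+1)H}{m}}+\frac{T^2(\ell+1)H}{m}\right)\\&\le C(\eta+J^2\eta^{3/2})u\le C\eta u.\end{aligned}\tag{6}$$

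Finally, apply Lemma 3.1 to the last cover, with $\xi=4^{-J}\nu\le\eta^4v$ and failure probability $e^{-2H}$. Here $r\le CJ\eta^2u/M^2\le C$ and $\min\{k\xi,\sqrt{k\xi}\}\le2\eta^2u/M$. Hence
$$\operatorname{avg}|F_h-F_{h_J}|\le2T\operatorname{avg}|\tilde S_j(h-h_J)|\le CJ\eta^{7/4}u\le C\eta u.$$
Also $k|\operatorname{Var}(z_h)-\operatorname{Var}(z_{h_J})|\le4k\xi\le\eta u$. Together with (6), and (5) applied to $h_J$, these estimates prove (4). ∎

For any absolute constant $L_0$, the condition $L\le L_0$ implies $\log(1+L)\le L_0\min\{1,k\nu\}$, provided $L_0\ge 1$. Proposition 5.1 thus proves the upper bound in this range.

**Analysis for large $L$.** We keep free parameters in the next statement so that it also serves for Theorem 3.3.

**Proposition 5.2.** *Let $\lambda>0$, $T\ge1$, $\gamma\in(0,1/2]$ and $m\ge2$. Put $D=p\log(30/(\gamma^2\nu))+\log(2/\delta)$ and $r=D/m$, and let*
$$\theta=\frac1\Lambda+CT\Big(\gamma\sqrt{1+r}+\frac r{\sqrt{k\nu}}\Big),\qquad\beta=\frac1{\sqrt{1+2\lambda}}+C\sqrt{\frac\lambda{k\nu}}+e^{-\lambda T^2}.$$
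*Then (2) has probability at least $1-\delta$, provided*
$$\theta<T^2\quad\text{and}\quad\frac{3Tm}\gamma\,e^{\lambda\theta m}\beta^{m-1}\le e^{-D}.\tag{7}$$

*Proof.* Let $\xi=\gamma^2\nu$, and let $\mathcal N\subseteq\mathcal F_\nu$ be a $\xi$-cover of $\mathcal F_\nu$ from Fact A.1. The function $\varphi(x)=\min\{x^2,T^2\}$ is $2T$-Lipschitz.

Fix $g\in\mathcal N$, and put $v=\varepsilon(g)-2\xi\ge\nu/2$ and $\sigma=\sqrt{kv}$. For shifts $t$ in the grid $\Gamma=\gamma\sigma\mathbb Z\cap[-k\xi,k\xi]$, let
$$X_j(t)=(S_j(z_g)+t)/\sigma.$$
Since $\mathbb E(z_g+t/k)^2\ge v$, the mean $\alpha$ and variance $\rho^2$ of $X_j(t)$ satisfy $\alpha^2+\rho^2\ge1$. For $G\sim N(\alpha,\rho^2)$,
$$\mathbb Ee^{-\lambda G^2}=\frac{\exp(-\lambda\alpha^2/(1+2\lambda\rho^2))}{\sqrt{1+2\lambda\rho^2}}\le\frac1{\sqrt{1+2\lambda(\alpha^2+\rho^2)}}\le\frac1{\sqrt{1+2\lambda}},$$
where we used $e^{-x/2}\le(1+x)^{-1/2}$. The function $e^{-\lambda x^2}$ is $\sqrt\lambda$-Lipschitz, so Fact A.4 gives $\mathbb Ee^{-\lambda\varphi(X_j(t))}\le\beta$.

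The grid may be large, but a single bag confines the relevant shifts to a short interval. If $\operatorname{avg}\varphi(X_j(t))\le\theta<T^2$, then some $j$ has $|X_j(t)|\le T$, and the other $m-1$ terms sum to at most $m\theta$. For any outcome of bag $j$, at most $3T/\gamma$ shifts satisfy $|X_j(t)|\le T$. By independence and Markov's inequality,
$$\Pr\big[\exists t\in\Gamma:\operatorname{avg}\varphi(X_j(t))\le\theta\big]\le\sum_j\sum_{t\in\Gamma}\Pr[|X_j(t)|\le T]\;e^{\lambda\theta m}\beta^{m-1}\le e^{-D}.$$
Note that $|\mathcal N|e^{-D}\le\delta/2$. So, with probability at least $1-\delta$, this event occurs for no $g\in\mathcal N$ and the conclusion of Lemma 3.1, used with $\delta/2$, holds.

Suppose that some $h$ nevertheless violates (2). Choose $g\in\mathcal N$ within distance $\xi$ of $h$, and round $k\mathbb E(h-g)$ toward zero to a point $t\in\Gamma$. Then
$$|S_j(z_h)/\sigma-X_j(t)|\le\gamma+|\tilde S_j(h-g)|/\sigma .$$
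Moreover $\varepsilon(h)\le v+4\xi\le(1+8\gamma^2)v$. Therefore
$$\operatorname{avg}\varphi(X_j(t))\le\frac{1+8\gamma^2}\Lambda+2T\Big(\gamma+\frac{\operatorname{avg}|\tilde S_j(h-g)|}\sigma\Big)\le\theta,$$
a contradiction. ∎

Now let $L>L_0$ for a large constant $L_0$, and let $m\ge100(p+H/\log L)$. Take $T=1$, $\gamma=1/L$ and $\lambda=L^{1/4}$. Then
$$D\le H+3p\log L\le0.03\,m\log L,\qquad\theta\le CL^{-1/2}\log L,\qquad\beta\le CL^{-1/8}.$$
In particular $\theta<1$ and $\lambda\theta\le1$. The left side of the second condition in (7) is at most
$$C^mL^{1-(m-1)/8}\le C^mL^{-m/10}\le L^{-m/20}\le e^{-D}.$$
This completes the proof of the upper bound. ∎

## 6 Proof of Theorem 3.2: Lower Bound

We build a class with many regressors of the same loss, pick one at random, and tilt the bags so that it violates (2). Because the planted regressor is hidden among the others, the tilted sample has small relative entropy with respect to an ordinary sample. A coupling then carries the violation over to the ordinary sample.

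**The hard class.** Let $N=\lfloor1/\nu\rfloor$ and $u=k/N\in[k\nu,2k\nu]$. By the choice of $c_0$, we may assume that $N$ and $1/\delta$ exceed any given absolute constant.

Fix $1\le b\le p$ and let $x$ be uniform on $[0,1)$. Cut $[0,1)$ into $b$ equal *blocks*, and each block into $N$ equal *cells*. The label is $0$ on the left half of each cell and $1$ on the right half. For $a\in[N]^b$, let $U_a$ be the union over $i$ of cell $a_i$ of block $i$. The class consists of the binary regressors whose error set is $U_a\setminus Z$, for some $a$ and some set $Z$ of at most $p-b$ points. Each has loss $1/N\ge\nu$.

This class has pseudo-dimension at most $p$. A set shattered by the error sets lies in a single $U_a$, so it meets at most $b$ cells. To cut out exactly one of its points from each of those cells, one must put all its other points in $Z$. Hence it has at most $b+(p-b)$ points.

Let $h_a$ be the regressor with error set $U_a$. Let $P$ be the law of a bag $\omega$, and let $\mathbf z_a(\omega)\in\{0,\pm1\}^k$ list the residuals of $h_a$ on $\omega$. For every $a$, this list has the law of a vector $\mathbf z$ whose coordinates are iid and take each of the values $\pm1$ with probability $1/(2N)$. It is independent of the block indices of the points. Write $S$ for the sum of the coordinates. Then
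$$\mathbb ES^2=u,\qquad\mathbb ES^4=u+3u^2-3u/N,$$
and $h_a$ violates (2) exactly when its bag sums satisfy $\operatorname{avg}S_j^2<u/\Lambda$.

**Planting.** A *tilt* is a function $f:\{0,\pm1\}^k\to[0,B]$ with $\mathbb Ef(\mathbf z)=1$. Put $\chi^2=\operatorname{Var}f(\mathbf z)$. Let $Q_a$ have density $f(\mathbf z_a)$ with respect to $P$. For uniformly random $a$, define
$$\bar Q=\mathbb E_aQ_a^m,\qquad K={\rm KL}(\bar Q\,\|\,P^m).$$
For $W\subseteq[k]$, let $E_Wf$ be the conditional expectation of $f(\mathbf z)$ given the coordinates in $W$. For $s\in(0,1]$, define
$$R_s(q)=\mathbb E\,(E_Wf)^{1+s},$$
where $W$ contains each index independently with probability $q$. Call $\kappa$ *$s$-admissible* if $R_s(q)\le e^{\kappa q}$ for all $q\in[0,1]$.

**Lemma 6.1.** *The function $R_s$ is convex, so $\mathbb Ef^{1+s}-1$ is $s$-admissible. Every $s$-admissible $\kappa$ satisfies*
$$sK\le b\log\big(1+N^{-s}e^{m\kappa/b}\big)+me_s,$$
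*where $e_1=2\chi^2/N$, and $e_s=B(2\chi/N)^s$ for $s<1$.*

*Proof.* The functional $\mathcal E(X)=\mathbb EX^{1+s}-(\mathbb EX)^{1+s}$ is convex on nonnegative random variables (Latała and Oleszkiewicz, 2000). Indeed, at $X>0$ its second derivative in a direction $V$ is nonnegative, because
$$(\mathbb EV)^2\le\mathbb E[X^{s-1}V^2]\,\mathbb EX^{1-s}\le\mathbb E[X^{s-1}V^2]\,(\mathbb EX)^{1-s}.$$
For fixed $W$, put $\psi(W)=\mathbb E(E_Wf)^{1+s}$. If $i\notin W$, the increment $\psi(W\cup\{i\})-\psi(W)$ is the expectation of $\mathcal E$ applied to $E_{W\cup\{i\}}f$ in coordinate $i$. By Jensen's inequality, this increment is nondecreasing in $W$. Hence
$$R_s'(q)=\sum_i\mathbb E[\psi(W\cup\{i\})-\psi(W\setminus\{i\})]$$
is nondecreasing in $q$. Since $R_s(0)=1$ and $R_s(1)=\mathbb Ef^{1+s}$, the first assertion follows.

Let $Y=\mathbb E_{a'}\prod_jf(\mathbf z_{a'}(\omega_j))$ be the density of $\bar Q$. By Jensen's inequality,
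$$e^{sK}\le\mathbb E_{\bar Q}Y^s=\mathbb E_a\mathbb E_{P^m}\Big[Y^s\prod_jf(\mathbf z_a(\omega_j))\Big].$$
Fix $a$, and condition on the block index and the $h_a$-residual of every point. Consider $a'$ with agreement set $A=\{i:a'_i=a_i\}$. In the blocks of $A$, the residuals of $h_a$ and $h_{a'}$ coincide. Elsewhere, the $h_{a'}$-residual arises from the $h_a$-residual, independently for each point, through a Markov kernel $\Pi$. This kernel sends $\pm1$ to $0$, and sends $0$ to each of $\pm1$ with probability $1/(2(N-1))$.

Let $\Pi_W$ apply $\Pi$ to the coordinates outside $W$. The conditional expectation of $\prod_jf(\mathbf z_{a'}(\omega_j))$ is then $\prod_j(\Pi_{W_j}f)(\mathbf z_a(\omega_j))$, where $W_j$ is the set of positions in bag $j$ whose block lies in $A$. A given agreement set has probability at most $N^{-|A|}$. Concavity and subadditivity of $x^s$ now give
$$e^{sK}\le\sum_{A\subseteq[b]}N^{-s|A|}\big(\mathbb E[f\,(\Pi_Wf)^s]\big)^m,\tag{8}$$
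where $W$ has inclusion probability $q=|A|/b$ and is independent of $\mathbf z$.

The orthogonal functions $1$, $z$, $z^2-1/N$ are eigenfunctions of $\Pi$, with eigenvalues $1$, $0$, $-1/(N-1)$. Expanding $f$ in the product basis shows that $\Delta=\Pi_Wf-E_Wf$ has mean zero and $\|\Delta\|_2\le2\chi/N$. Thus $\mathbb E[f\Delta]\le e_1$, and $\mathbb E[f|\Delta|^s]\le e_s$ for $s<1$. In both cases,
$$\mathbb E[f(\Pi_Wf)^s]\le\mathbb E[f(E_Wf)^s]+e_s=R_s(q)+e_s\le e^{\kappa q+e_s}.$$
Substitute this in (8) and sum over $A$. ∎

**Removing the tilt.** The divergence $K$ may grow with $p$, so the two samples need not be close in total variation. We only need to control the contribution of the bags on which they differ.

**Lemma 6.2.** *Let $a$ be uniform and, given $a$, let $(\omega_j)\sim Q_a^m$. There is a jointly distributed sample $(\omega'_j)$ with marginal law $P^m$ such that, for every $\phi\ge0$, the variable*
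$${\rm Err}(\phi)=\sum_{j:\,\omega'_j\ne\omega_j}\phi(\mathbf z_a(\omega'_j))$$
*satisfies $\mathbb E\,{\rm Err}(\phi)\le B\|\phi(\mathbf z)\|_2\sqrt{2mK}$.*

*Proof.* Let $g_j$ be the $P$-density of $\omega_j$ given $\omega_1,\dots,\omega_{j-1}$ under $\bar Q$, and let $\tau_j=\int(g_j-1)_+dP=\int(1-g_j)_+dP$. Using fresh randomness, set $\omega'_j=\omega_j$ with probability $\min\{1,1/g_j(\omega_j)\}$. Otherwise draw $\omega'_j$ from the density $(1-g_j)_+/\tau_j$. Given the past of both sequences, $\omega'_j$ has density $\min\{g_j,1\}+(1-g_j)_+=1$. Thus $(\omega'_j)\sim P^m$.

Given the past and also $a$, a redraw has probability
$$\int f(\mathbf z_a)(1-1/g_j)_+\,dP\le B\tau_j.$$
So the $j$th term of ${\rm Err}(\phi)$ has conditional mean at most
$$B\int\phi(\mathbf z_a)(1-g_j)_+\,dP\le B\|\phi\|_2\Big(2\int g_j\log g_j\,dP\Big)^{1/2}.$$
Here we used Cauchy–Schwarz and $(1-x)_+^2\le2(x\log x-x+1)$. The chain rule gives $\sum_j\mathbb E\int g_j\log g_j\,dP=K$, and a second use of Cauchy–Schwarz finishes the proof. ∎

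For the rest of this section take $b=\lceil p/2\rceil$ and $L=\min\{\Lambda,u\}$. It suffices to bound $m^*$ below by a constant multiple of each of
$$p,\qquad\frac{\log(1/\delta)}{\eta^2\log(1+L)},\qquad\frac{b\log N}{\eta^2\log(1+L)}.\tag{9}$$

**The term $p$.** Let $p\ge2$ and $m=\lfloor p/2\rfloor$. For this step only, let all labels be $1/2$ and let the class consist of the $[0,1]$-valued functions that are constant on each of $p$ equal intervals. The residual vectors with zero bag loss form a nonempty section of $[-1/2,1/2]^p$ by $m$ linear equations. A vertex of this polytope has at least $p-m$ coordinates equal to $\pm1/2$, so its loss is at least $1/8$. Hence $m^*\ge p/2$, which also holds trivially for $p=1$.

**Blowup close to $k$.** We have $\operatorname{Var}(S^2)\ge u(1+u)/2$. Let $F=\min\{S^2,C_1(1+u)\}$. By Fact A.3, for a large absolute constant $C_1\ge1$,
$$\operatorname{Cov}(F,S^2)\ge\operatorname{Var}(S^2)-\frac{\mathbb ES^6}{C_1(1+u)}\ge\frac{u(1+u)}4.$$
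Suppose $\eta\le\eta_0:=1/(12C_1)$. Then $\Psi:=\eta^2u/(1+u)$ is within constant factors of $\eta^2\log(1+L)$. Use the tilt
$$f=1-\frac{12\eta}{1+u}(F-\mathbb EF).$$
It has $B=2$, $\chi^2\le432\Psi$ and $\mathbb E[fS^2]\le(1-3\eta)u$. By Chebyshev's inequality,
$$Q_a^m\big[\operatorname{avg}S_j^2\le(1-2\eta)u\big]\ge1-\frac6{m\Psi}\ge\frac34\qquad\text{if }m\Psi\ge24.\tag{10}$$
Both choices of $m$ below satisfy $m\Psi\ge24$, because $N$ and $1/\delta$ are large.

First take $m=\lfloor10^{-3}\log(1/\delta)/\Psi\rfloor$ and fix $a$. Then ${\rm KL}(Q_a^m\|P^m)\le m\chi^2\le\frac12\log(1/\delta)$. By (10) and Fact A.5, $h_a$ violates (2) with $P^m$-probability at least $2^{-4/3}\delta^{2/3}>\delta$.

Next take $m=\lfloor10^{-3}b\log N/\Psi\rfloor$. Lemma 6.1 with $s=1$ and $\kappa=\chi^2$ gives $K\le2bN^{-1/2}$. For large $N$, Lemma 6.2 then gives
$$\mathbb E\,{\rm Err}(S^2)\le\eta um\sqrt{24K/(m\Psi)}\le\eta um/4.$$
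By (10) and Markov's inequality, with probability at least $1/2$ the bag sums of $h_a$ on $(\omega'_j)$ satisfy $\operatorname{avg}S_j^2<(1-\eta)u=u/\Lambda$. Since $(\omega'_j)$ is an ordinary sample, (2) fails with probability at least $1/2$. This establishes (9) for $\eta\le\eta_0$.

**Blowup bounded away from $k$.** Suppose $\eta>\eta_0$. Let $t=\lfloor\sqrt{u/(2\Lambda)}\rfloor$, and use the tilt
$$f=B\,\mathbf 1\{|S|\le t\},\qquad B=1/\Pr[|S|\le t].$$
We claim that, for an absolute constant $C_2$,
$$B\le15\sqrt{1+L},\qquad\chi^2=B-1\le15L,\qquad\kappa:=C_2\log(1+L)\text{ is 1-admissible}.\tag{11}$$

If $u\le1$, then $L=u$ and $B\le(1-1/N)^{-k}\le e^{2u}\le1+7u$. The claim follows because $\chi^2$ is 1-admissible.

If $u>1$, then $L>1$. The law of $S$ is symmetric and log-concave on $\mathbb Z$, being a convolution of such laws, and so it is unimodal. It gives mass at least $3/4$ to $\{|S|\le\lceil2\sqrt u\rceil\}$, a set of at most $7\sqrt u$ integers. Hence
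$$B\le\frac{10\sqrt u}{2t+1}\le15\sqrt L.$$
Now $R_1(1/2)=\mathbb E[f(\mathbf z)f(\mathbf z')]$, where $\mathbf z'$ resamples each coordinate of $\mathbf z$ independently with probability $1/2$. Given $\mathbf z$, each coordinate of $\mathbf z'$ has characteristic function of modulus at most $1-(1-\cos x)/(2N)$. By Fourier inversion, each value of the sum of $\mathbf z'$ has conditional probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-u(1-\cos x)/2}\,dx\le\frac C{\sqrt u}.$$
Therefore $R_1(1/2)\le CB(2t+1)/\sqrt u\le C$. Convexity gives $R_1(q)\le1+Cq$ for $q\le1/2$, while $R_1(q)\le B\le B^{2q}$ for $q\ge1/2$. This proves (11).

A fixed $h_a$ violates (2) whenever all its bag sums satisfy $|S_j|\le t$. Since $B=R_1(1)\le e^\kappa$, this has probability at least $e^{-m\kappa}$. Thus $m^*\ge\log(1/\delta)/\kappa$, which gives the second term of (9).

For the third term, let $m=\lfloor b\log N/(2\kappa)\rfloor$. If $m<b$ or $L>N^{1/20}$, that term is $O(p)$ and is already covered. Otherwise, we use $mL\le Cb(1+L)\log N$ and Lemma 6.1 to obtain
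$$K\le bN^{-1/2}+30mL/N\le CbN^{-1/2}.$$
There are two cases.

*Case $\Lambda\le u$.* Here $L=\Lambda$ and $\|S^2\|_2\le2u$. For large $N$, Lemma 6.2 gives
$$\mathbb E\,{\rm Err}(S^2)\le CL^{3/2}N^{-1/4}\,\frac{mu}\Lambda\le\frac{mu}{4\Lambda}.$$
The planted bags have $\sum_jS_j^2\le mu/(2\Lambda)$. Hence $h_a$ violates (2) on $(\omega'_j)$ with probability at least $1/2$.

*Case $\Lambda>u$.* Here $L=u$ and $t=0$, so all planted bag sums vanish. For large $N$,
$$\mathbb E\,{\rm Err}(|S|)\le B\sqrt{2mLK}\le Cb(1+L)\sqrt{\log N}\,N^{-1/4}\le b/2.$$
With probability at least $1/2$, the bag sums of $h_a$ on $(\omega'_j)$ therefore satisfy $\sum_j|S_j|\le b-1\le p-b$. The sample points are almost surely distinct. From each bag $j$, put into $Z$ exactly $|S_j|$ points whose residual has the sign of $S_j$. The regressor with error set $U_a\setminus Z$ belongs to the class, has loss $1/N$, and has zero bag loss.

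In both cases $m^*>m$. This gives the third term of (9) and completes the proof of Theorem 3.2. ∎

## 7 Proof of Theorem 3.3

Both directions reuse the preceding arguments, with parameters tuned to the Gaussian limit. Write $I=I(\Lambda)$ and fix $\tau\in(0,1/4)$. All limits are as $\nu\to0$ and $k\nu\to\infty$, uniformly in $p$ and $\delta$. Note that $H\to\infty$ and $p=o(H)$.

**Upper bound.** Let $m\ge(1+\tau)H/I$. Apply Proposition 5.2 with $\lambda=(\Lambda-1)/2$, for which
$$\lambda/\Lambda-\tfrac12\log(1+2\lambda)=-I.$$
Put $\zeta=I-I/(1+\tau/2)>0$. For fixed $\gamma$ we have $D=(1+o(1))H$, so eventually $r\le I-\zeta$.

Choose $T$ large and then $\gamma$ small, depending only on $\Lambda$ and $\tau$, so that eventually $\theta<T^2$ and $\lambda\theta+\log\beta\le-I+\zeta/2$. Since $\beta\ge\Lambda^{-1/2}$ and $m\to\infty$,
$$\frac{3Tm}\gamma e^{\lambda\theta m}\beta^{m-1}\le\frac{3T\sqrt\Lambda\,m}\gamma\,e^{-(I-\zeta/2)m}\le e^{-(I-\zeta)m}\le e^{-D}.$$
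Thus (7) holds, and eventually $m^*\le\lceil(1+\tau)H/I\rceil$.

**Lower bound.** Use the hard class with $b=p$. For $\Lambda'>\Lambda$, take the tilt
$$f\propto\exp\big(-(\Lambda'-1)S^2/(2u)\big).$$
By Fact A.4, $S/\sqrt u$ converges in law to $N(0,1)$. Therefore
$$B\to\sqrt{\Lambda'},\qquad\frac{\mathbb E[fS^2]}u\to\frac1{\Lambda'},\qquad\mathbb Ef^{1+s}\to\frac{(\Lambda')^{(1+s)/2}}{\sqrt{1+(1+s)(\Lambda'-1)}}.$$
At $s=0$ the last expression equals $1$ and has derivative $I(\Lambda')$. We may thus fix $\Lambda'$ close to $\Lambda$, and then $s\in(0,1)$ small, so that eventually
$$\kappa:=\mathbb Ef^{1+s}-1\le s(1+\tau)I.$$

Take $m=\lfloor(1-2\tau)H/I\rfloor$, so that $m\kappa/s\le(1-\tau)H$. Since $e_s\to0$, Lemma 6.1 gives
$$K\le(m\kappa/s-p\log N)_++o(H)\le\big(\log(1/\delta)-\tau H\big)_++o(H).\tag{12}$$
Fix $\vartheta\in(1/\Lambda',1/\Lambda)$. By Chebyshev's inequality, the planted regressor has $\operatorname{avg}S_j^2\le\vartheta u$ on the planted sample with probability $1-o(1)$.

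If $\log(1/\delta)\le\tau H$, then $K=o(m)$. Lemma 6.2 gives $\mathbb E\,{\rm Err}(S^2)=o(mu)$, so (2) fails on an ordinary sample with probability $1-o(1)>\delta$.

If $\log(1/\delta)>\tau H$, we use the fact that (2) fails with $\bar Q$-probability $1-o(1)$. Fact A.5 and (12) give
$$\log\frac1{P^m[(2)\text{ fails}]}\le\log\frac1\delta-\tau H+o(H)<\log\frac1\delta.$$

In both cases $m^*>m$. Letting $\tau\to0$ proves the theorem. ∎

## 8 Conclusion

We determined, up to absolute constants, how many random bags are needed for the bag-level squared loss to certify the instance-level loss within any factor above $k$. For large bags we also found the leading constant. The lower bounds concern this uniform certificate in the worst case over classes, and they do not restrict every possible LLP algorithm. We leave open the leading constant when $k\nu$ stays bounded.

## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
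- Applebaum, L., Dick, T., Gentile, C., Kaplan, H. and Koren, T. (2025). Optimal learning from label proportions with general loss functions. arXiv:2509.15145.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Busa-Fekete, R., Choi, H., Dick, T., Gentile, C. and Muñoz Medina, A. (2023). Easy learning from label proportions. arXiv:2302.03115.
- Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T. and Stemmer, U. (2025). Nearly optimal sample complexity for learning with label proportions. *ICML.*
- Chen, A., Gentile, C., Kaplan, H. and Koren, T. (2026). Supervised learning with hidden correspondences. arXiv:2612.02241.
- Chen, L., Fu, G., Karbasi, A. and Mirrokni, V. (2023). Learning from aggregated data: curated bags versus random bags. arXiv:2305.09557.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
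- Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 52.
- Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN.*
- Komlós, J., Pach, J. and Woeginger, G. (1992). Almost tight bounds for $\varepsilon$-nets. *Discrete Comput. Geom.* 7.
- Latała, R. and Oleszkiewicz, K. (2000). Between Sobolev and Poincaré. *Geometric Aspects of Functional Analysis.*
- Li, G., Chen, L., Javanmard, A. and Mirrokni, V. (2024). Optimistic rates for learning from label proportions. *COLT.*
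- Li, Y., Long, P. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *JCSS* 62.
- Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *GAFA* 6.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
- Singh, S., Sharma, N., Havaldar, S., Saket, R. and Raghuveer, A. (2024). Learning from label proportions and covariate-shifted instances. arXiv:2411.12334.
- Yu, F., Choromanski, K., Kumar, S., Jebara, T. and Chang, S.-F. (2014). On learning from label proportions. arXiv:1402.5902.

## A Useful Analytical Tools

Pseudo-dimension does not increase under taking subclasses, adding a fixed function, or composing with a fixed monotone function (see Anthony and Bartlett, 1999, Chapter 11).

**Fact A.1 (Haussler, 1995).** A $[0,1]$-valued class of pseudo-dimension at most $p$ has, for every probability measure and every $\xi\in(0,1]$, an $L_1$-cover of radius $\xi$ consisting of at most $e(p+1)(2e/\xi)^p\le(30/\xi)^p$ of its own members.

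**Fact A.2 (Local deviations).** Let $\mathcal G$ be a $[-1,1]$-valued class of pseudo-dimension at most $p$, with $\mathbb Eg^2\le\xi\le1$ for all $g\in\mathcal G$. Let $t>0$ and $D'=p\log(30/\xi)+t$. For iid $X_1,\dots,X_n$, with probability at least $1-e^{-t}$,
$$\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n(g(X_i)-\mathbb Eg)\Big|\le C\big(\sqrt{n\xi D'}+D'\big).$$
This combines two standard results. By Fact A.1, the $L_2$ covering numbers at radius $x\le1$ are at most $(C/x)^{2p}$ for every measure. Corollary 5.1 of Chernozhukov et al. (2014) then bounds the expected supremum by the right side with $t=0$. Talagrand's inequality (Bousquet, 2002) bounds the supremum by twice its mean plus $C(\sqrt{n\xi t}+t)$, with probability at least $1-e^{-t}$.

**Fact A.3 (Moments and Bernstein's inequality).** If $|g|\le1$ and $k\mathbb Eg^2\le w$, then expanding the powers gives
$$\mathbb E\tilde S(g)^4\le Cw(1+w),\qquad\mathbb E\tilde S(g)^6\le Cw(1+w)^2.$$
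If $X_1,\dots,X_m$ are iid and $|X_1|\le A$, then with probability at least $1-2e^{-t}$,
$$|\operatorname{avg}X_j-\mathbb EX_1|\le C\big(\|X_1\|_2\sqrt{t/m}+At/m\big).$$

**Fact A.4 (Mean central limit theorem; Goldstein, 2010).** Let $S$ be a sum of iid copies of $X$, and let $G$ be Gaussian with the same mean and variance as $S$. For every 1-Lipschitz $\phi$,
$$|\mathbb E\phi(S)-\mathbb E\phi(G)|\le\frac{\mathbb E|X-\mathbb EX|^3}{\operatorname{Var}X}.$$
The right side is at most $2$ when $|X-\mathbb EX|\le2$. If $X$ is constant, the left side is zero.

**Fact A.5 (Change of measure).** For probability measures $P,Q$ and any event $E$, the data-processing inequality gives
$$Q(E)\log\frac1{P(E)}\le{\rm KL}(Q\|P)+\log2 .$$
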